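# On Recognizing Contrastive Explanations for Random Forests: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audemard, Lagniez, Marquis and Szczepanski classified the complexity of contrastive explanations for Boolean classifiers under a domain theory. Existence is NP-complete, and recognizing a subset-minimal or a minimum-size explanation is coNP-complete, even for random forests with no domain theory. We derive the three lower bounds from one elementary construction, using only the NP-hardness of satisfiability. The same input serves for both notions of minimality. We also give a direct proof of their characterization of minimal explanations by prime implicates, and correct its non-minimal case. Finally, for forests with no domain theory, we show that both recognition problems are coNP-complete with trees of depth at most two, and in P with trees of depth at most one.

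## 1 Introduction

A person who receives an automated decision often wants to know what would reverse it. A contrastive explanation answers with a set of characteristics to be changed [12, 10], preferably a minimal one. Audemard, Lagniez, Marquis and Szczepanski [5] studied these explanations for classifiers whose Boolean conditions are linked by a domain theory. Their central result is a complexity classification [5, Propositions 3–6]. It says in particular that checking an explanation is easy, whereas checking its minimality is coNP-complete, already for random forests. The following example, used throughout, shows where the difficulty lies.

**Example 1.** Seven trees decide by majority on applications described by Boolean variables $x_1,x_2,x_3$. Three trees check one rule each: $x_1$, $\overline{x}_2$, and $x_2\lor\overline{x}_3$. Three others accept only $(1,1,1)$. The last one accepts everything.

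| application | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| votes in favour | 3 | 2 | 2 | 2 | **4** | 3 | 3 | **6** |

The application $(0,0,0)$ is rejected. Changing all of its characteristics reverses the decision. To reverse it with fewer changes, the applicant must satisfy the three rules together, as $(1,0,0)$ does. So asking whether "change everything" is minimal amounts to asking whether the rules are contradictory.

The purpose of this paper is to show that this example, with an arbitrary list of rules, is the whole hardness proof.

The argument of [5] has more stages. For subset-minimality, it imports Cadoli's theorem on minimal model checking [8], proves a lemma that translates models into explanations, and builds a forest. For minimum size, it first gives a further reduction, from unsatisfiability to minimum-cardinality model checking, and then applies the translation. Existence has a reduction of its own. Our proof needs neither model checking problem, no translation lemma, and no comparison of cardinalities beyond the fact that a proper subset is smaller.

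We combine two known ideas. One is to encode a CNF or DNF formula by one tree per clause or term, with constant trees as padding [13, 4]. The other, familiar from minimal-model reasoning (see [8]), is to give a formula an extra all-true model, whose minimality then expresses unsatisfiability. Our observation is that the padding trees can supply this model themselves, and that this settles both notions of minimality at once.

Section 2 fixes the notation. Section 3 presents the construction and states the classification at full strength. Two complements follow, neither of which is needed for the main result: Section 4 treats the characterization by implicates, and Section 5 treats shallow trees. Section 6 discusses further related work, and Section 7 concludes. All proofs appear after the references.

## 2 Preliminaries

**Boolean functions.** Let $X_n=\{x_1,\dots,x_n\}$. An *instance* is a vector $\boldsymbol x\in\{0,1\}^n$, and $\mathbf 0$ and $\mathbf 1$ are the two constant vectors. We write $[f]$ for the set of models of $f$, and $t_{\boldsymbol x}$ for the set of the $n$ literals true in $\boldsymbol x$. For $c\subseteq t_{\boldsymbol x}$, the instance $\boldsymbol x_c$ results from $\boldsymbol x$ by flipping exactly the variables of $c$. The map $c\mapsto\boldsymbol x_c$ is a bijection from the subsets of $t_{\boldsymbol x}$ onto $\{0,1\}^n$.

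We identify a clause with its set of literals. An *implicate* of $f$ is a non-valid clause entailed by $f$. It is *prime* if none of its proper subsets is an implicate.

**Trees and forests.** A *decision tree* is a binary tree whose internal nodes test variables and whose leaves carry 0 or 1. Its value on an instance is the label of the leaf reached. Its *depth* is the largest number of tests on a path from the root to a leaf. The one-leaf trees with values 0 and 1 are denoted $\bot$ and $\top$. A *random forest* $F$ is a list of decision trees, possibly with repetitions, and $F(\boldsymbol x)=1$ exactly when more than half of them have value 1 on $\boldsymbol x$.

**Explanations.** A *constrained decision-function* is a pair $(f,\Sigma)$ of a Boolean function $f$ and a propositional formula $\Sigma$, the domain theory, both over $X_n$. The case $\Sigma=1$ is the unconstrained one. As an input, $f$ is given by a formula, a random forest, or any other representation that can be evaluated in polynomial time.

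**Definition 1** ([5]). Let $\boldsymbol x\in[\Sigma]$. A set $c\subseteq t_{\boldsymbol x}$ is a *contrastive explanation* for $\boldsymbol x$ given $(f,\Sigma)$ if $\boldsymbol x_c\in[\Sigma]$ and $f(\boldsymbol x_c)\ne f(\boldsymbol x)$. Such a set is

- *subset-minimal* if no contrastive explanation $c'$ satisfies $c'\subsetneq c$;
- *minimum-size* if no contrastive explanation $c'$ satisfies $|c'|<|c|$.

Below, "explanation" alone always means "contrastive explanation".

## 3 Simplifying the Reduction by Using the Padding

The main result gathers Propositions 3–6 of [5].

**Proposition 1.** *Take as input a constrained decision-function $(f,\Sigma)$, an instance $\boldsymbol x\in[\Sigma]$ and, except in (b), a set $c\subseteq t_{\boldsymbol x}$.*

- *(a) Testing whether $c$ is an explanation for $\boldsymbol x$ is in* P.
- *(b) When $f(\boldsymbol x)=1$ (resp. $0$), an explanation for $\boldsymbol x$ exists exactly if $\Sigma\land\neg f$ (resp. $\Sigma\land f$) is satisfiable. Testing existence is* NP*-complete.*
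- *(c) Testing whether $c$ is a subset-minimal explanation for $\boldsymbol x$ is* coNP*-complete.*
- *(d) Testing whether $c$ is a minimum-size explanation for $\boldsymbol x$ is* coNP*-complete.*

*The three lower bounds hold already for random forests and $\Sigma=1$.*

The construction is as follows. Given a CNF formula $\alpha$ with $m$ clauses and a tree $P$, take one tree per clause, $m$ copies of $P$, and one copy of $\top$. The resulting forest computes $\alpha\lor P$.

With $P=\bot$, this is the usual padding, and it gives (b). With $P=x_1\land\dots\land x_n$, the forest gains the model $\mathbf 1$. Seen from $\mathbf 0$, this model corresponds to the explanation that flips everything. That explanation contains every other one, so it is minimal, in either sense, exactly when there is no other.

**Example 1 (continued).** The seven trees form this forest for $\alpha=x_1\land\overline x_2\land(x_2\lor\overline x_3)$ and $P=x_1\land x_2\land x_3$. The explanations for $\mathbf 0$ are $t_{\mathbf 0}$ and $\{\overline x_1\}$, the latter coming from the only model of $\alpha$. If the third rule is replaced by $\overline x_1\lor x_2$, then $\alpha$ is unsatisfiable and $t_{\mathbf 0}$ is the only explanation.

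## 4 On the Characterization by Implicates

Proposition 1 of [5] describes explanations through universal literal quantification [11]. For a literal $\ell$ and a Boolean function $h$, let
$$\forall\ell\cdot h=\bigl(\ell\lor(h|\overline\ell)\bigr)\land(h|\ell),$$
where $h|\ell$ is $h$ with $\ell$ set to true. The function $\forall\boldsymbol x\cdot h$ is obtained by applying this operation for each $\ell\in t_{\boldsymbol x}$ in turn.

The proof in [5] goes through abductive explanations and through Proposition 11 of Darwiche and Ji [10], which is the unconstrained case. It is enough, instead, to evaluate the quantified function at each instance.

**Proposition 2.** *Let $(f,\Sigma)$ be a constrained decision-function and $\boldsymbol x\in[\Sigma]$. Let $g$ be $\Sigma\Rightarrow f$ if $f(\boldsymbol x)=1$, and $\Sigma\Rightarrow\neg f$ otherwise.*

- *The implicates of $\forall\boldsymbol x\cdot g$ are the non-valid clauses that contain an explanation for $\boldsymbol x$.*
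- *Its prime implicates are the subset-minimal explanations for $\boldsymbol x$.*
- *Its prime implicates of least size are the minimum-size explanations for $\boldsymbol x$.*

The last two items are those of [5]. The first item of [5] identifies the implicates with the explanations themselves. This fails under Definition 1, because a superset of an explanation need not be an explanation. In Example 1, $\overline x_1\lor\overline x_2$ is an implicate of $\forall\mathbf 0\cdot g\equiv\overline x_1$, yet $(1,1,0)$ is rejected. The complexity results of [5] are not affected.

## 5 Bounding the Depth of the Trees

The padding tree of Section 3 has depth $n$. A slightly longer argument adds the model $\mathbf 1$ using only trees of depth at most two. This depth is optimal unless $\mathrm P=\mathrm{NP}$.

**Proposition 3.** *For random forests and $\Sigma=1$, problems (c) and (d) of Proposition 1 are* coNP*-complete if all trees have depth at most two, and are in* P *if all trees have depth at most one.*

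## 6 Other Related Work

Izza and Marques-Silva [13] used constant padding to prove that recognizing subset-minimal abductive explanations of random forests is DP-complete. The translation of CNF and DNF formulae into forests is stated in [4, Proposition 2]. A reduction in a spirit close to ours, which turns on whether a trivial explanation is the only one, occurs in [3] for minimum-cardinality explanations, a non-contrastive notion.

Amgoud and Cooper [2, Theorem 13] prove coNP-completeness of recognition for several kinds of counterfactual explanation. Their statement concerns arbitrary Boolean formulae rather than forests. For tree ensembles, Bassan, Huang and Katz [6] show that computing a subset-minimal contrastive reason is hard, and Ordyniak et al. [15] study the parameterized complexity of finding explanations. Proposition 1(c, d) concerns a different task, in which a candidate is supplied.

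A threshold like that of Proposition 3 was obtained by Amadori et al. [1, Theorem 14] for maximal reasons, an abductive notion. There, recognition becomes DP-hard at two internal nodes per tree.

## 7 Conclusion

The three lower bounds of [5] for contrastive explanations follow from one forest that computes $\alpha\lor P$, with two choices of $P$. Taking the set of all characteristics as the candidate removes the difference between subset-minimality and minimum size, so a single reduction from unsatisfiability handles both. The same choice of candidate gives hardness for trees of depth two.

## Proofs

**Proposition 1 (in brief).** *For constrained decision-functions, checking an explanation is in* P*, existence is* NP*-complete, and recognizing subset-minimal or minimum-size explanations is* coNP*-complete. The lower bounds hold for random forests and $\Sigma=1$.*

*Proof.*

- **Membership.** Evaluating $\Sigma(\boldsymbol x_c)$, $f(\boldsymbol x_c)$ and $f(\boldsymbol x)$ decides (a). The criterion in (b) holds because every instance has the form $\boldsymbol x_c$, and by (a) any explanation certifies existence. A negative answer in (c) (resp. (d)) is certified either by the failure of test (a), or by an explanation $c'$ with $c'\subsetneq c$ (resp. $|c'|<|c|$).

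- **Hardness.** We reduce from CNF satisfiability, which is NP-complete [9, 14]. Let $\alpha=\gamma_1\land\dots\land\gamma_m$ be a CNF formula over $X_n$. We may assume $\alpha(\mathbf 0)=\alpha(\mathbf 1)=0$, since adding a positive and a negative unit clause on two fresh variables does not affect satisfiability.

  Let $T_i$ be the tree that tests the literals of $\gamma_i$ in turn, returning 1 at the first true one and 0 if there is none. For a tree $P$, form in polynomial time the forest
  $$F_P=(T_1,\dots,T_m,\ \underbrace{P,\dots,P}_{m},\ \top).$$
  It accepts exactly when at least $m$ of its first $2m$ trees do. Where $P=1$ this always holds, and where $P=0$ it holds exactly when all clauses are true. Hence $F_P\equiv\alpha\lor P$.

  Take $P=\bot$. Then $\mathbf 0$ has an explanation given $(F_P,1)$ if and only if $\alpha$ is satisfiable. This proves (b).

  Take for $P$ the tree that tests $x_1,\dots,x_n$ in turn and accepts only $\mathbf 1$. Then $[F_P]=[\alpha]\cup\{\mathbf 1\}$, so $t_{\mathbf 0}$ is an explanation for $\mathbf 0$ given $(F_P,1)$, and the other explanations correspond to the models of $\alpha$. Each of them is a proper subset of $t_{\mathbf 0}$, and hence also smaller. Therefore
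  $$t_{\mathbf 0}\text{ is subset-minimal}\iff\alpha\text{ is unsatisfiable}\iff t_{\mathbf 0}\text{ is minimum-size}.$$
  This proves (c) and (d). ∎

**Proposition 2 (in brief).** *The implicates of $\forall\boldsymbol x\cdot g$ are the non-valid clauses containing an explanation. Its prime implicates (resp. those of least size) are the subset-minimal (resp. minimum-size) explanations.*

*Proof.* By the choice of $g$, a set $c\subseteq t_{\boldsymbol x}$ is an explanation exactly when $g(\boldsymbol x_c)=0$. For any $h$, any $\ell\in t_{\boldsymbol x}$ and any $d\subseteq t_{\boldsymbol x}$, the definition of $\forall\ell$ gives
$$(\forall\ell\cdot h)(\boldsymbol x_d)=h(\boldsymbol x_d)\land h(\boldsymbol x_{d\setminus\{\ell\}}),$$
both when $\ell\in d$ and when $\ell\notin d$. Applying this to each literal of $t_{\boldsymbol x}$ yields
$$(\forall\boldsymbol x\cdot g)(\boldsymbol x_d)=\bigwedge_{c\subseteq d}g(\boldsymbol x_c).$$
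So $\boldsymbol x_d$ falsifies $\forall\boldsymbol x\cdot g$ exactly when $d$ contains an explanation.

Let $\delta$ be a non-valid clause and put $d=\delta\cap t_{\boldsymbol x}$. Then $\boldsymbol x_d$ falsifies $\delta$, and every $\boldsymbol x_e$ that falsifies $\delta$ has $e\supseteq d$. Thus all counter-models of $\delta$ falsify $\forall\boldsymbol x\cdot g$ exactly when $d$, or equivalently $\delta$, contains an explanation. This is the first item. The other two follow by taking the inclusion-minimal clauses, and then the smallest ones. ∎

**Proposition 3 (in brief).** *For random forests and $\Sigma=1$, recognizing subset-minimal or minimum-size explanations is* coNP*-complete at depth at most two, and in* P *at depth at most one.*

*Proof.*

- **Depth at most two.** Membership follows from Proposition 1. For hardness, recall that it is NP-complete to decide whether a graph $(\{1,\dots,n\},E)$ has an independent set of size $k$, where $1\le k\le n$. This is the clique problem of [14] on the complement graph. With one more variable $u$, put
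  $$q=\sum_{i=1}^n x_i-\sum_{\{i,j\}\in E}x_ix_j-(k-1)+(k+|E|)\,u\,\Bigl(1-\sum_{i=1}^n(1-x_i)\Bigr).$$
  The first two sums are the standard quadratic encoding of independent sets (see [7]).

  Write $q$ as a sum of polynomially many terms $\pm M$, with repetitions, where each $M$ is a product of at most two variables. For $+M$, take a tree for $M$ and the tree $\top$. For $-M$, take a tree for $\neg M$ and the tree $\bot$. These trees have depth at most two. In each pair, the votes in favour minus the votes against equal $\pm2M$. The resulting forest $F$ therefore accepts exactly when $q>0$.

  We have $q(\mathbf 0)=1-k\le0$ and $q(\mathbf 1)=n+1>0$. So $t_{\mathbf 0}$ is an explanation for $\mathbf 0$, and it fails to be minimal, in either sense, exactly when $F$ has a model $\boldsymbol z\neq\mathbf 1$.

  An independent set of size $k$, together with $u=0$, gives such a model. Conversely, let $\boldsymbol z\ne\mathbf 1$ be a model, let $S=\{i\le n:z_i=1\}$, and let $e(S)$ be the number of edges inside $S$. The last summand of $q$ is at most 0 at $\boldsymbol z$, so $|S|-e(S)\ge k$. Removing one endpoint of each edge inside $S$ leaves an independent set of size at least $k$.

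- **Depth at most one.** Each tree depends on at most one variable, so the effects of the flips on the vote count add up. We can thus compute integers $w_\ell$ ($\ell\in t_{\boldsymbol x}$) and $\theta$ such that $c'\subseteq t_{\boldsymbol x}$ is an explanation exactly when $\sum_{\ell\in c'}w_\ell\ge\theta$. An explanation $c$ is subset-minimal (resp. minimum-size) exactly when, for every $j<|c|$, the $j$ largest weights in $c$ (resp. in $t_{\boldsymbol x}$) sum to less than $\theta$. Sorting decides this in polynomial time. ∎
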